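\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eqdist}{\overset{d}{=}}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}

\title{\textbf{Which networks force a dyadic model to be additive?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the distribution of the outcomes on a finite bipartite network implies that the whole exchangeable population follows the model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$ with independent components.
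For sub-Gaussian effects and log-concave errors, this happens if and only if the network contains a cycle and has, on each side, a node of degree at least $4-k$. Here $k\in\{0,1,2\}$ is the number of tails of the error that decay faster than every exponential.
We also show that normality of the alternating sum of outcomes around a single cycle implies additivity.
\end{abstract}

\section{Introduction}

Identification results for latent variables usually take the model itself for granted.
The lemma of \citet{kotlarski} and its extension by \citet{ew}, for instance, recover the distributions of components that are known to be additive and independent.
\citet{fm} carry these results over to the dyadic model
\begin{align}\label{eq:model}
y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}.
\end{align}
They identify its components from two small networks: a path with three links and a cycle with four.

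We ask whether such a network can also show that the model is true.
Suppose that the outcomes on a network $G$ have exactly the joint distribution predicted by \eqref{eq:model}, and that all we know about the population is that its rows and columns are exchangeable.
It might have interactions, heteroskedasticity, multidimensional types or aggregate shocks.
If it must nevertheless follow \eqref{eq:model}, we say that $G$ \emph{forces} the model.
In that case, no exchangeable misspecification can go unnoticed on $G$.

For sub-Gaussian effects and log-concave errors, we give a complete answer (Corollary \ref{cor:main}).
The network must contain a cycle and a node of sufficiently high degree on each side, and nothing else matters.
The required degree depends only on how many tails of the error are lighter than exponential.

\begin{center}
\begin{tabular}{lccc}
\hline
Error distribution & Light tails & Required degree & Fewest links\\
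\hline
normal, uniform & 2 & 2 & 4\\
Gumbel, exponential & 1 & 3 & 6\\
logistic, Laplace & 0 & 4 & 8\\
\hline
\end{tabular}
\end{center}

Thus the path of \citet{fm} never forces the model, and their cycle does so only in the first line of the table.
A cycle together with degree four on both sides is sufficient without any tail conditions.
With normal errors, a cycle alone is sufficient even if the effects have heavy tails.

The closest earlier results concern exchangeable sequences.
\citet{vs} show that a finite mixture is determined among all finite mixtures by four coordinates if its components are linearly independent, and by two if they are jointly irreducible.
\citet{newmanA} proves that four jointly normal coordinates make an exchangeable sequence Gaussian, and \citet{zz} prove his conjecture that two are enough.
\citet{newmanB} extends the four-coordinate result to mixtures satisfying a completeness condition, including location mixtures whose noise has a nonvanishing characteristic function (CF).
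For arrays, our question is an instance of finite forcibility \citep{ls}, and our use of cycles follows the spectral argument of \citet{cgw} for quasirandom graphs.
Specification tests for dyadic regressions and for product-form networks are developed in \citet{hls} and \citet{leminh}.
To our knowledge, the networks that force \eqref{eq:model} have not been characterized, and the dependence on the number of light tails has not been noted.

\section{Classical representation by Aldous and Hoover}

An array $Y=(Y_{i,\ell})_{i,\ell\ge1}$ of real random variables is \emph{exchangeable} if its distribution is invariant under separate permutations of rows and columns.
By the theorem of Aldous and Hoover \citep[Chapter 7]{kallenberg}, we may then assume that
\begin{align*}
Y_{i,\ell}=f(\gamma,\xi_i,\zeta_\ell,u_{i,\ell}),
\end{align*}
where $f$ is measurable and all its arguments are independent and uniform on $[0,1]$.
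Let
\begin{align*}
W_t(\gamma,\xi,\zeta)=\int_0^1 e^{\ii t f(\gamma,\xi,\zeta,u)}\,du
\end{align*}
be the conditional CF of one outcome.
A \emph{network} $G$ is a finite set of pairs $(i,\ell)$, viewed as a bipartite graph.
The joint CF of the outcomes on $G$ is
\begin{align}\label{eq:joint}
\E\exp\Big(\ii\sum_{(i,\ell)\in G}t_{i,\ell}Y_{i,\ell}\Big)=\E\prod_{(i,\ell)\in G}W_{t_{i,\ell}}(\gamma,\xi_i,\zeta_\ell).
\end{align}
In particular, the alternating sum of the outcomes around a cycle of length $2m$ has the CF $\E\operatorname{tr}(W_tW_t^*)^m$, where $W_t(\gamma,\cdot,\cdot)$ is regarded as the kernel of an operator on $L^2[0,1]$.

\section{Application to dyadic models}

Call an array \emph{additive} if it is distributed as in \eqref{eq:model}, with all the latent variables jointly independent and each of the three families identically distributed.
Fix an additive array $y$ with generic components $\alpha,\eta,\varepsilon$ and CFs $\phi_\alpha,\phi_\eta,\phi_\varepsilon$.
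Let $\mu$, $F$ and $F_x$ be the distributions of $\alpha$, $\varepsilon$ and $x+\varepsilon$.

An exchangeable array $Y$ \emph{matches} $y$ on $G$ if $(Y_e)_{e\in G}\eqdist(y_e)_{e\in G}$.
It then also matches $y$ on every relabeled subnetwork of $G$.
The network $G$ \emph{forces} $y$ if every exchangeable array that matches $y$ on $G$ satisfies $Y\eqdist y$.

We say that the right tail of $\varepsilon$ is \emph{light} if $\E e^{s\varepsilon}<\infty$ for all $s>0$.
We say that it is \emph{heavy} if, for some constant $C$, we have $F_h\le CF$ as measures for all $0\le h\le1$.
For a density, this means that it never falls faster than exponentially as one moves to the right.
The left tail of $\varepsilon$ is classified as the right tail of $-\varepsilon$.
A heavy tail is not light, since it satisfies $\Prob(\varepsilon>x+n)\ge C^{-n}\Prob(\varepsilon>x)$.
Below, $C$ denotes a constant that may change from line to line.

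\subsection{Case of sufficiently connected network}

Our argument has two parts.
First, a row with enough links shows that the conditional distributions of the outcomes in different rows are translates of each other, and likewise for columns.
This produces candidate effects $A_i$ and $B_\ell$.
Second, a cycle shows that the residuals $Y_{i,\ell}-A_i-B_\ell$ are independent of everything else.

To see why tails matter in the first part, deconvolve the noise from the conditional distribution of a row.
The result behaves like a random signed measure, and we must show that it is a point mass.
Four links allow us to compute the mean of a square that vanishes only in this case.
With fewer links we need another source of positivity.
Each light tail provides one, because it makes the Laplace transform of the signed measure positive on a half-line.

\begin{assumption}\label{as:basic}
The variables $\alpha,\eta,\varepsilon$ are nondegenerate, and the open set $D=\{t:\phi_\alpha(t)\phi_\eta(t)\phi_\varepsilon(t)\neq0\}$ is dense in $\R$.
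\end{assumption}

\begin{assumption}\label{as:subg}
The effects are sub-Gaussian: $\E e^{s\alpha}+\E e^{s\eta}\le Ce^{Cs^2}$ for all $s\in\R$.
\end{assumption}

Assumption \ref{as:basic} allows arbitrary isolated zeros.
Assumption \ref{as:subg} covers normal effects, finite mixtures of normals, and bounded effects.

We begin with a borderline form of the Phragm\'en--Lindel\"of principle.
The usual form states that an entire function which is $O(e^{C|z|^2})$, and is bounded by $K$ on the sides of a sector of opening less than $\pi/2$, is bounded by $K$ inside.
For a quadrant, the same conclusion holds if the function is known to be bounded there.

\begin{lem}\label{lem:pl}
Let $g$ be entire with $|g(z)|\le Ce^{C(\re z)^2}$ for all $z$.
If $|g|\le K$ on the two half-axes that bound a quadrant, then $|g|\le K$ on that quadrant.
\end{lem}

\begin{proof}
By symmetry, consider the first quadrant, and write $z=x+\ii v$.
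For $0<\delta<\pi/4$, let $g_\delta(z)=g(z)\exp(\ii Cz^2\tan(\delta)/2)$, so that $|g_\delta(z)|=|g(z)|e^{-Cxv\tan\delta}$.
On the sector $\pi/2-\delta\le\arg z\le\pi/2$ we have $x\le v\tan\delta$, and hence $|g_\delta|\le C$.
The rest of the quadrant is a sector of opening less than $\pi/2$ on whose sides $g_\delta$ is bounded.
Thus $g_\delta$ is bounded on the whole quadrant, and therefore bounded by $K$.
Let $\delta\to0$.
\end{proof}

The next lemma deals with a single row.
Case (a) is essentially the four-coordinate result of \citet{newmanB}, and we include a proof because our CFs may have zeros.
For normal $\alpha$ and $V$, case (c) gives the theorem of \citet{zz}.

\begin{lem}\label{lem:row}
Let $V$ be a random variable such that $D_V=\{t:\phi_V(t)\ne0\}$ is dense.
Let $P$ be a random probability measure on $\R$, defined on a probability space $\Omega$, whose CF $\hat P$ satisfies
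\begin{align}\label{eq:star}
\E\prod_{j=1}^d\hat P(t_j)=\phi_\alpha(t_1+\dots+t_d)\prod_{j=1}^d\phi_V(t_j),\qquad t_1,\dots,t_d\in\R.
\end{align}
Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $d=4$;
\item $d=3$, $\alpha$ is sub-Gaussian, and at least one tail of $V$ is light;
\item $d=2$, $\alpha$ is sub-Gaussian, and both tails of $V$ are light.
\end{enumerate}
Then there is a real random variable $A$ on $\Omega$ such that, almost surely, $\hat P(t)=e^{\ii tA}\phi_V(t)$ for all $t$.
\end{lem}

\begin{proof}
\emph{Step 1: an isometry.}
For $t\in D_V$, let $a_t=\hat P(t)/\phi_V(t)$, which is a bounded random variable.
Let $\mathcal T$ be the linear span of the functions $x\mapsto e^{\ii tx}$, $t\in D_V$.
It contains the constants and is closed under conjugation.
By duality and the uniqueness theorem for Fourier transforms, it is dense in $L^p$ of any finite measure on $\R$, $1\le p<\infty$.

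By \eqref{eq:star}, $\E a_s\bar a_t=\phi_\alpha(s-t)$.
Hence $e^{\ii tx}\mapsto a_t$ extends to a linear isometry $U:L^2(\mu)\to L^2(\Omega)$.
It commutes with conjugation and satisfies $U1=1$ and
\begin{align}\label{eq:prod}
\E\prod_{j=1}^dUf_j=\int\prod_{j=1}^df_j\,d\mu,\qquad f_1,\dots,f_d\in\mathcal T.
\end{align}

Put $N_c=U1_{(-\infty,c]}$.
It is enough to show that $N_c\in\{0,1\}$ almost surely for each $c$.
Indeed, $\E N_c=\E N_cN_{c'}=\mu((-\infty,c])$ for $c<c'$, so $N_c\le N_{c'}$ almost surely.
The variable $A=\inf\{c\in\mathbb Q:N_c=1\}$ then has distribution $\mu$, and $N_c=1\{A\le c\}$ almost surely for rational $c$.
The isometries $U$ and $f\mapsto f(A)$ thus agree on a set with dense span.
Hence $a_t=e^{\ii tA}$ for $t\in D_V$, and the claim follows by continuity in $t$.

\emph{Step 2: case (a).}
Take real $f_n\in\mathcal T$ converging to $1_{(-\infty,c]}$ in $L^4(\mu)$.
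Along a subsequence, $Uf_n\to N_c$ almost surely.
By Fatou's lemma and \eqref{eq:prod},
\begin{align*}
\E N_c^2(1-N_c)^2\le\lim_n\int f_n^2(1-f_n)^2\,d\mu=0.
\end{align*}

\emph{Step 3: a random entire function.}
In cases (b) and (c), define $L(z)=\sum_{n\ge0}U(x^n)z^n/n!$.
Since $(2r|x|)^n/n!\le e^{2r|x|}$,
\begin{align*}
\Big\|\sup_{|z|\le r}|L(z)|\Big\|_{L^2(\Omega)}\le\sum_{n\ge0}\frac{r^n}{n!}\|x^n\|_{L^2(\mu)}\le2\|e^{2r|x|}\|_{L^2(\mu)}\le Ce^{Cr^2}.
\end{align*}
By Markov's inequality and the Borel--Cantelli lemma, $L$ is almost surely entire of order at most two.
It is real on $\R$, and $L(z)=U(e^{zx})$ for each $z$.
Therefore
\begin{align}\label{eq:L}
\E L(z)L(w)=\E e^{(z+w)\alpha},\qquad \E|L(z)|^2=\E e^{2\alpha\re z}\le Ce^{C(\re z)^2}.
\end{align}
By continuity, almost surely $\hat P(t)=\phi_V(t)L(\ii t)$ for all $t$.

Suppose that the right tail of $V$ is light.
The mean of $P$ is the distribution of an independent sum $\alpha+V$, so almost surely $\int e^{sv}P(dv)<\infty$ for all $s\ge0$.
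The two sides of
\begin{align*}
\int e^{zv}P(dv)=L(z)\E e^{zV}
\end{align*}
are then continuous on $\re z\ge0$, analytic on $\re z>0$, and equal on the imaginary axis.
By the reflection principle they coincide, and so $L(s)>0$ for $s\ge0$.
In the same way, a light left tail gives $L(s)>0$ for $s\le0$.

\emph{Step 4: case (b).}
After a change of sign, we may assume that the right tail is light.
For $f\in\mathcal T$, the identity
\begin{align*}
\E\big[L(z)|Uf|^2\big]=\int e^{zx}|f(x)|^2\,\mu(dx)
\end{align*}
holds for $z\in\ii D_V$ by \eqref{eq:prod}.
Both sides are entire, so it holds for all $z$.
Fix $s\ge0$ and let $f$ tend to $1_{(-\infty,c]}$ in $L^2((1+e^{sx})\mu)$.
Since $L(s)>0$, Fatou's lemma gives
\begin{align}\label{eq:weighted}
\E\big[L(s)N_c^2\big]\le e^{cs},\qquad s\ge0.
\end{align}

Take $\delta>0$ and an event $S\subset\{|N_c|\ge\delta\}$, and let $g(z)=e^{-cz}\E[1_SL(z)]$.
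By \eqref{eq:weighted}, $0\le g\le\delta^{-2}$ on the positive real axis.
By \eqref{eq:L}, $|g|\le1$ on the imaginary axis and $g$ satisfies the growth bound of Lemma \ref{lem:pl}.
Hence $g$ is bounded on $\re z\ge0$.

By the Riesz theorem, there is $\rho\in L^2(\mu)$ with $\E[1_SUf]=\int f\rho\,d\mu$ for all $f\in L^2(\mu)$.
We have just shown that $|\int e^{zx}\rho\,d\mu|\le Ce^{c\re z}$ for $\re z\ge0$.
Let $\psi$ be smooth with compact support in $(c,\infty)$, and put $\Psi(z)=\int\psi(x)e^{-zx}dx$.
Integrating by parts twice gives $|\Psi(z)|\le Ce^{-c\re z}|z|^{-2}$ for $\re z>0$.
By Fourier inversion, for every $s>0$,
\begin{align*}
\Big|\int\psi\rho\,d\mu\Big|=\frac1{2\pi}\Big|\int\Psi(s+\ii t)\int e^{(s+\ii t)x}\rho(x)\,\mu(dx)\,dt\Big|\le C\int\frac{dt}{s^2+t^2}.
\end{align*}
Letting $s\to\infty$ shows that $\rho=0$ $\mu$-almost everywhere on $(c,\infty)$.
Consequently $\E[1_S(1-N_c)]=\int_{(c,\infty)}\rho\,d\mu=0$.
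Since $S$ and $\delta$ were arbitrary, $N_c=1$ almost surely on $\{N_c\neq0\}$, and Step 1 applies.

\emph{Step 5: case (c).}
The function $h(z)=L(z)L(-z)$ is positive on the real axis by Step 3, and equals $|L(z)|^2$ on the imaginary axis.
By \eqref{eq:L}, $\E h(z)=1$.
For any event $S$, the entire function $g(z)=\E[1_Sh(z)]$ therefore takes values in $[0,1]$ on both axes.
By \eqref{eq:L} and the Cauchy--Schwarz inequality, it satisfies the growth bound of Lemma \ref{lem:pl}.
That lemma and Liouville's theorem give $g\equiv g(0)=\Prob(S)$.

Thus $h\equiv1$ almost surely, and $L$ has no zeros.
By Hadamard's factorization theorem, $L(z)=e^{Az+A'z^2}$.
Here $A'=0$ because $h\equiv1$, and $A=L'(0)$ is real.
This proves the claim directly.
\end{proof}

We now turn to the second part of the argument.

\begin{lem}\label{lem:cycle}
Let Assumption \ref{as:basic} hold, and let $Y$ match $y$ on a cycle.
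Suppose that there are real functions $A(\gamma,\xi)$ and $B(\gamma,\zeta)$ such that, for all $t$, almost surely,
\begin{align}\label{eq:margins}
\E[W_t\mid\gamma,\xi]=e^{\ii tA}\phi_\eta(t)\phi_\varepsilon(t),\qquad \E[W_t\mid\gamma,\zeta]=e^{\ii tB}\phi_\alpha(t)\phi_\varepsilon(t).
\end{align}
Then $Y\eqdist y$.
\end{lem}

\begin{proof}
Fix $t\in D$, suppress it in the CFs, and let $K=W_te^{-\ii t(A+B)}$.
Every cycle contains a path with three links, which we label $(1,1),(1,2),(2,1)$.
By \eqref{eq:joint} and \eqref{eq:margins},
\begin{align*}
\E e^{\ii t(Y_{1,1}-Y_{1,2}-Y_{2,1})}=\overline{\phi_\alpha\phi_\eta\phi_\varepsilon^2}\;\E K.
\end{align*}
For $y$, the same expectation equals $\overline{\phi_\alpha\phi_\eta\phi_\varepsilon^2}\,\phi_\varepsilon$.
Hence $\E K=\phi_\varepsilon$.

Let $2m$ be the length of the cycle.
Given $\gamma$, let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of the operator with kernel $K$, and put $\kappa=\iint K\,d\xi\,d\zeta$.
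Then $|\kappa|\le\lambda_1$.
The factors $e^{-\ii tA}$ and $e^{-\ii tB}$ do not change singular values.
Comparing the alternating sums of $y$ and $Y$ around the cycle therefore gives
\begin{align*}
|\phi_\varepsilon|^{2m}=\E\sum_j\lambda_j^{2m}\ge\E\lambda_1^{2m}\ge\E|\kappa|^{2m}\ge|\E\kappa|^{2m}=|\phi_\varepsilon|^{2m}.
\end{align*}
Equality holds throughout, so almost surely $\lambda_2=0$, $\lambda_1=|\kappa|$ and, by strict convexity, $\kappa=\phi_\varepsilon$.
It follows that $\iint|K|^2=\sum_j\lambda_j^2=|\iint K|^2$.
Thus $K$ is almost surely equal to the constant $\phi_\varepsilon$.

By continuity in $t$, almost surely $W_t=e^{\ii t(A+B)}\phi_\varepsilon(t)$ for all $t$.
Hence the residuals $Y_{i,\ell}-A(\gamma,\xi_i)-B(\gamma,\zeta_\ell)$ are i.i.d.\ with distribution $F$ and independent of $\gamma$, $(\xi_i)$ and $(\zeta_\ell)$.
Substituting the formula for $W_t$ into \eqref{eq:margins} gives $\E[e^{\ii tB}\mid\gamma]=\phi_\eta(t)$ and $\E[e^{\ii tA}\mid\gamma]=\phi_\alpha(t)$ on $D$, and so everywhere.
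Conditionally on $\gamma$, the array $Y$ is therefore distributed as $y$.
\end{proof}

\begin{theorem}\label{thm:suff}
Let Assumption \ref{as:basic} hold, and let $G$ contain a cycle, a row of degree at least $d$, and a column of degree at least $d$.
Then $G$ forces $y$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $d=4$;
\item Assumption \ref{as:subg} holds, $\varepsilon$ has $k$ light tails, and $d=4-k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y$ match $y$ on $G$, and let $P$ be the conditional distribution of $Y_{1,1}$ given $(\gamma,\xi_1)$.
Applying \eqref{eq:joint} to $d$ links in one row gives \eqref{eq:star} with $V=\eta+\varepsilon$.
Under Assumption \ref{as:subg}, each light tail of $\varepsilon$ is also a light tail of $V$.
Lemma \ref{lem:row} yields the first equation in \eqref{eq:margins}, and the same argument for a column yields the second.
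Lemma \ref{lem:cycle} completes the proof.
\end{proof}

\subsection{Case of insufficiently connected network}

We next show that neither the cycle nor the degrees can be dispensed with.
The second construction below matches moments along the line through two mixture components, as in the lower bounds of \citet{vs}.
Each heavy tail lets us go beyond one endpoint of that segment without losing positivity.

\begin{theorem}\label{thm:nec}
Let Assumption \ref{as:basic} hold, and let $\varepsilon$ have $q$ heavy tails.
Suppose that $G$ has no cycle, or that all the nodes on one of its sides have degree at most $q+1$.
Then some exchangeable array matches $y$ on $G$ but is not additive for any choice of component distributions.
\end{theorem}

\begin{proof}
\emph{Networks without cycles.}
Choose a Borel set $J$ with $0<F(J)<1$.
Put $g=1_J-F(J)$ and $\Delta(t)=\int e^{\ii tx}g(x)F(dx)$, which is not identically zero.
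Draw independent fair signs $\sigma_i$ and $\tau_\ell$.
Given the signs, let the errors $\varepsilon'_{i,\ell}$ be independent with distributions $(1+\sigma_i\tau_\ell g)F$.
Set $Y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon'_{i,\ell}$, with effects independent of the signs and errors.
On a forest, the products $\sigma_i\tau_\ell$ are independent fair signs, as one sees by removing leaves.
Hence $Y$ matches $y$ on every forest.

Let $r$, $r'$, $p$ and $w$ be the CFs of
\begin{align*}
Y_{1,1}-Y_{1,2},\qquad Y_{1,1}-Y_{2,1},\qquad Y_{1,1}-Y_{1,2}-Y_{2,1},\qquad Y_{1,1}-Y_{1,2}-Y_{2,1}+Y_{2,2}.
\end{align*}
Direct computation shows that every additive array satisfies $|p|^4=w\,(rr')^2$.
Our array has the same $r$, $r'$ and $p$ as $y$, but it has $w=|\phi_\varepsilon|^4+|\Delta|^4$ in place of $|\phi_\varepsilon|^4$.
The identity therefore fails on the nonempty set $D\cap\{\Delta\ne0\}$.

\emph{Networks with small degrees.}
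If $q=0$, the degree condition rules out cycles.
So let $q\in\{1,2\}$.
By symmetry, assume that the right tail is heavy and that all rows have degree at most $q+1$.
Choose $H$ with $\Prob(0<|\alpha_1-\alpha_2|\le H)>0$.
Iterating the definition of a heavy tail gives $c>0$ such that $cF_h\le F$ for $0\le h\le H$, and also for $-H\le h\le0$ if $q=2$.

Define a random variable $T$ as follows.
If $q=1$, it takes the two values $-c$ and $\frac12+\frac1{2+4c}$ and has mean $\frac12$.
If $q=2$, it takes each of the values $-c$ and $1+c$ with probability $\frac12(1+2c)^{-2}$, and otherwise equals $\frac12$.
In both cases its variance is $\frac14$, and in the second it is symmetric about $\frac12$.
Hence its first $q+1$ moments are those of a Bernoulli$(\frac12)$ variable.

Draw $x_1,x_2$ from $\mu$, independently of each other and of $T$.
If $0<|x_1-x_2|\le H$, order them as $x<x'$ and put
\begin{align*}
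Q=(1-T)F_x+TF_{x'}.
\end{align*}
Otherwise put $Q=F_{x_1}$.
By the choice of $c$, $Q$ is a probability measure.
For $n\le q+1$, the product measure $Q^{\otimes n}$ is a polynomial of degree at most $q+1$ in $T$.
Its mean is thus unchanged if $T$ is replaced by a Bernoulli$(\frac12)$ variable.
After this replacement, $Q=F_X$ with $X\sim\mu$.
Therefore $\E Q^{\otimes n}=\int F_x^{\otimes n}\mu(dx)$ for $n\le q+1$.

Let $Q_i$ be independent copies of $Q$.
Given these, draw $Z_{i,\ell}$ independently from $Q_i$.
Set $Y_{i,\ell}=\eta_\ell+Z_{i,\ell}$, with $(\eta_\ell)$ independent of everything else.
The rows of $Z$ are independent, and each has at most $q+1$ entries in $G$.
Hence $Y$ matches $y$ on $G$.

In an additive array, $\lim_n|n^{-1}\sum_{\ell\le n}e^{\ii tY_{1,\ell}}|^2$ is nonrandom.
In ours, on the event $0<|x_1-x_2|\le H$ for the first row, it equals
\begin{align*}
|\phi_\eta(t)\phi_\varepsilon(t)|^2\big\{1-2T(1-T)\big(1-\cos t(x'-x)\big)\big\}.
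\end{align*}
For small $t\neq0$, the term in braces exceeds one when $T=-c$ and is below one when $0<T<1$.
Both cases have positive probability, so $Y$ is not additive.
\end{proof}

The two theorems meet under the following condition.

\begin{assumption}\label{as:tails}
Each tail of $\varepsilon$ is either light or heavy.
\end{assumption}

This holds for Student errors and for every log-concave density $e^{-v}$.
Indeed, if $v(x)/x\to\infty$ as $x\to\infty$, the right tail is light.
Otherwise the slopes of the convex function $v$ are bounded above, and the right tail is heavy.
Moreover, log-concave and sub-Gaussian distributions have CFs that are analytic near $\R$, so the set $D$ is automatically dense for them.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{as:basic}, \ref{as:subg} and \ref{as:tails} hold, and let $k$ be the number of light tails of $\varepsilon$.
Then $G$ forces $y$ if and only if it contains a cycle, a row of degree at least $4-k$, and a column of degree at least $4-k$.
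The smallest such networks have $8-2k$ links.
If $k=0$, Assumption \ref{as:subg} is not needed.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:suff} with Theorem \ref{thm:nec} for $q=2-k$.
A row and a column of degree $d=4-k$ account for at least $2d-1$ links, and with exactly that many they form a tree.
A four-cycle with $d-2$ pendant links at one row and $d-2$ at one column has $2d$ links.
\end{proof}

\begin{remark*}
Some restriction on the effects is needed when $k=2$.
Let $\Prob(\alpha=x)=2^{-x-1}$ for $x=0,1,\dots$, and let $\varepsilon=b+Z$, where $b$ is Bernoulli$(\frac13)$ and $Z$ is an independent standard normal.
This error is log-concave and has two light tails.
Two entries in a row of $(\alpha_i+b_{i,\ell})$ equal $(0,0)$ with probability $2/9$, equal $(x,x)$ with probability $2^{-x}/3$ for $x\ge1$, and equal each of $(x,x+1)$ and $(x+1,x)$ with probability $2^{-x}/9$ for $x\ge0$.
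The same probabilities arise if the row is identically zero with probability $\frac19$, and otherwise equals $\alpha_i$ plus i.i.d.\ Bernoulli$(\frac12)$ variables.
Adding $\eta_\ell+Z_{i,\ell}$ to such rows gives a nonadditive array that matches $y$ on every network whose rows have degree at most two.
\end{remark*}

Forcing also has a meaning for finite populations.
Sampling rows and columns with replacement from any deterministic table produces an exchangeable array.
By the next result, if the patterns of shape $G$ in a sequence of tables are asymptotically distributed as in the model, then so are the patterns of every other shape.

\begin{corollary}
Let $G$ force $y$, and let $Y^{(n)}$ be exchangeable arrays with $(Y^{(n)}_e)_{e\in G}\Rightarrow(y_e)_{e\in G}$.
Then $(Y^{(n)}_e)_{e\in G'}\Rightarrow(y_e)_{e\in G'}$ for every network $G'$.
\end{corollary}

\begin{proof}
All entries of $Y^{(n)}$ have the same distribution, which converges, so the arrays are tight in the product topology.
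Every limit point is exchangeable and matches $y$ on $G$.
It is therefore distributed as $y$.
\end{proof}

\subsection{Case of normal errors}

For normal errors, the tails of the effects play no role, and additivity can be read off a single scalar statistic.
We need a lemma for which we claim no novelty.
Differencing two conditionally independent copies is the device of \citet{zz}, and the use of Hardy's theorem follows \citet{jmr}.

\begin{lem}\label{lem:hardy}
If a random probability measure $Q$ satisfies $\E|\hat Q(t)|^2=e^{-vt^2}$ for all $t$ and some $v>0$, then $Q$ is almost surely normal with variance $v$.
\end{lem}

\begin{proof}
For an event $S$, the function $\E[1_S|\hat Q(t)|^2]$ is bounded by $e^{-vt^2}$.
It is also the Fourier transform of a positive measure dominated by $N(0,2v)$.
By the theorem of \citet{hardy}, a function that is $O(e^{-x^2/(4v)})$ and has a Fourier transform that is $O(e^{-vt^2})$ is a multiple of $e^{-x^2/(4v)}$.
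Hence $\E[1_S|\hat Q(t)|^2]=\Prob(S)e^{-vt^2}$, and so $|\hat Q(t)|^2=e^{-vt^2}$ almost surely.
By Cram\'er's theorem, the convolution factors of a normal distribution are normal.
\end{proof}

\begin{theorem}\label{thm:normal}
Let $Y$ be any exchangeable array with $\E|Y_{1,1}|<\infty$.
Suppose that the alternating sum of its entries around a cycle of length $2m\ge4$ is $N(0,2m\sigma^2)$, where $\sigma>0$.
Then
\begin{align*}
Y_{i,\ell}=A(\gamma,\xi_i)+B(\gamma,\zeta_\ell)+\varepsilon'_{i,\ell},
\end{align*}
where the $\varepsilon'_{i,\ell}$ are i.i.d.\ $N(0,\sigma^2)$ and independent of $\gamma$, $(\xi_i)$ and $(\zeta_\ell)$.
\end{theorem}

\begin{proof}
Cut the cycle at a row and at the node opposite to it.
The alternating sum becomes $S-S'$, where $S$ and $S'$ are the alternating sums along two paths of length $m$.
Given $\gamma$ and the latent variables of the two endpoints, $S$ and $S'$ are i.i.d.\ with some distribution $Q$.
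By Lemma \ref{lem:hardy}, $Q$ is almost surely normal with variance $m\sigma^2$.

No link of the path touches both endpoints, since $m\ge2$.
The mean of $Q$ is therefore a sum of two terms, each depending only on $\gamma$ and one endpoint.
As a kernel in the two endpoints, $\hat Q(t)$ thus has rank one, with singular value $e^{-m\sigma^2t^2/2}$.
This kernel is the product $W_tW_t^*W_t\cdots$ with $m$ factors, whose singular values are the $m$th powers of those of $W_t$.
Hence $W_t$ almost surely has rank one, with singular value $e^{-\sigma^2t^2/2}$.

In particular, $\E|W_t|^2=e^{-\sigma^2t^2}$.
A second application of Lemma \ref{lem:hardy} gives $W_t=e^{\ii tM-\sigma^2t^2/2}$, where $M(\gamma,\xi,\zeta)$ is the conditional mean of the outcome.
Write $M_{i,\ell}=M(\gamma,\xi_i,\zeta_\ell)$.
Rank one implies $\exp(\ii t(M_{1,1}-M_{1,2}-M_{2,1}+M_{2,2}))=1$ almost surely for each $t$.
Therefore $M_{1,1}=M_{1,2}+M_{2,1}-M_{2,2}$ almost surely.
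Integrating out $\xi_2$ and $\zeta_2$ gives $M=A(\gamma,\xi)+B(\gamma,\zeta)$.
\end{proof}

\begin{corollary}\label{cor:normal}
Let Assumption \ref{as:basic} hold, let $\alpha$ and $\eta$ be integrable, and let $\varepsilon$ be normal.
Then $G$ forces $y$ if and only if it contains a cycle.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:nec}.
For sufficiency, absorb the mean of $\varepsilon$ into $\alpha$, and let $Y$ match $y$ on a cycle.
Theorem \ref{thm:normal} applies, with $\sigma^2$ equal to the variance of $\varepsilon$.
Let $\phi_A$ and $\phi_B$ be the conditional CFs of $A$ and $B$ given $\gamma$.
We cancel the nonvanishing CF of the errors throughout.

The cycle contains two disjoint links, which give $\E\phi_A\phi_B=\phi_\alpha\phi_\eta$ and $\E|\phi_A\phi_B|^2=|\phi_\alpha\phi_\eta|^2$.
Thus $\phi_A\phi_B=\phi_\alpha\phi_\eta$ almost surely, and on $D$ we may define $R=\phi_B/\phi_\eta=\phi_\alpha/\phi_A$.
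Two links in one row give
\begin{align*}
\E\frac{R(s)R(t)}{R(s+t)}=1,\qquad s,\,t,\,s+t\in D.
\end{align*}
Taking $t=-s$ gives $\E|R(s)|^2=1$, and two links in one column give $\E|R(s)|^{-2}=1$.
Hence $|R|=1$, and the display implies $R(s+t)=R(s)R(t)$.
By continuity, this holds almost surely for all such $s,t$ at once.

The set $D$ contains an interval $(-\delta,\delta)$, on which $R(t)=e^{\ii t\theta}$ for some real $\theta=\theta(\gamma)$.
The function $R(t)e^{-\ii t\theta}$ takes the same value at any two points of $D$ less than $\delta$ apart.
Since $D$ is dense, this function equals one on $D$.
Given $\gamma$, the variables $A+\theta$ and $B-\theta$ are therefore distributed as $\alpha$ and $\eta$, and so $Y\eqdist y$.
\end{proof}

Corollary \ref{cor:normal} cannot be obtained by treating the rows one at a time.
If $\eta$ is Laplace, the noise $\eta+\varepsilon$ within a row has two heavy tails.
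The construction in Theorem \ref{thm:nec} then shows that even three coordinates do not determine the row among exchangeable sequences.
Nevertheless, the $2\times2$ corner determines the entire array.

\section{Conclusion}

Identifying the components of a dyadic model and verifying the model require different networks.
The first task can be done on a path with three links.
The second needs a cycle and, for sub-Gaussian effects and log-concave errors, a node of degree two, three or four on each side, according to the tails of the error.
Our results concern population distributions, and we have not studied the power of tests based on these networks.
The weakest tail condition on the effects under which degree $4-k$ remains sufficient is also left open.

\end{document}
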